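# Optimal Forgetting in Adaptive Social Learning under Rare Transitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive social learning (ASL) lets networked agents follow a drifting hypothesis by discounting old evidence exponentially. When the hypothesis is a Markov chain with jump probabilities of order $\varepsilon$, a well-tuned discount gives an error probability of order $\varepsilon\log(1/\varepsilon)$. This work asks which forgetting curve is best. For any number of hypotheses and general likelihoods, we show that the smallest achievable constant is the value of a finite convex program. It is attained by a staircase followed by a long faint tail, at no extra communication cost. For Gaussian models we solve the program in closed form and find the exact second-order term. For hypotheses on a line, the optimal curve is a power law, an exponential, or a bounded window, depending on the tail of the jump sizes.**

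***Index Terms*—Adaptive social learning, forgetting curve, hidden Markov model, large deviations, second-order asymptotics.**

## I. Introduction and Background

In social learning, $K$ agents observe private data streams and exchange beliefs over a graph to identify the true hypothesis in a set $\Theta$ of size $H\ge2$ [1]. At time $i$, agent $k$ observes $\boldsymbol x_{k,i}$, whose likelihood under $\theta$ is $L_k(\cdot|\theta)$. The ASL strategy of [2] updates the belief $\boldsymbol\mu_{k,i}$ by

$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol x_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta),\tag{1}$$

$$\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^K[\boldsymbol\psi_{\ell,i}(\theta)]^{a_{\ell k}},\tag{2}$$

where $A=[a_{\ell k}]$ is the combination matrix and $\delta\in(0,1)$.

Khammassi, Bordignon, Matta, and Sayed [3] studied this recursion when the true state $\boldsymbol\theta_i^\star$ is an irreducible Markov chain with

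$$\mathbb P[\boldsymbol\theta_i^\star=\theta'\,|\,\boldsymbol\theta_{i-1}^\star=\theta]=\varepsilon q_{\theta\theta'},\qquad\theta'\ne\theta.\tag{3}$$

They proved that the error probability vanishes if $\delta\to0$ and $\varepsilon/\delta\to0$. Later work showed that a suitable $\delta$ gives the order $\varepsilon\log(1/\varepsilon)$ of the centralized Bayes filter [4]–[6].

These results tune how fast the agents forget, but the shape of the forgetting curve stays exponential. We optimize the shape. A *forgetting law* consists of $\delta\in(0,1)$ and an absolutely summable real sequence $w=(w_m)_{m\ge0}$ with $\sum_mw_m=1$. Negative entries are allowed. With $w_{-1}=0$, we replace (1) by

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta)\prod_{m=0}^{i-1}L_k(\boldsymbol x_{k,i-m}|\theta)^{c_m},\qquad c_m=w_m-(1-\delta)w_{m-1},\tag{4}$$

and keep (2). Feeding increments into an averaging recursion is the device of dynamic consensus [7]. Here it gives an observation of age $m$ a weight essentially proportional to $w_m$ (Lemma 1). The choice $w_m=\delta(1-\delta)^m$ is ASL, up to a rescaling of log-beliefs that does not affect steady-state decisions.

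## II. Assumptions

**Assumption 1 (Statistical model)** *Given the state path, the observations are independent over time and across agents, with $\boldsymbol x_{k,i}\sim L_k(\cdot|\boldsymbol\theta_i^\star)$. The likelihoods of each agent are mutually absolutely continuous. Under every hypothesis, every log-likelihood ratio has a finite moment generating function on $\mathbb R$.* □

This covers the bounded log-likelihood ratios of [3], as well as Gaussian shifts.

**Assumption 2 (Network)** *The matrix $A$ is left-stochastic and primitive, with Perron vector $\pi$. All initial beliefs are positive.* □

**Assumption 3 (Global identifiability)** *Let $D_\ell(\theta,\alpha)=\mathbb E_\theta\log\frac{L_\ell(\boldsymbol x_\ell|\theta)}{L_\ell(\boldsymbol x_\ell|\alpha)}$. Then $D(\theta,\alpha)\triangleq\sum_\ell\pi_\ell D_\ell(\theta,\alpha)>0$ whenever $\theta\ne\alpha$.* □

Define the centered network statistic and its cumulant generating function:

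$$\boldsymbol V_{\theta\alpha}=D(\theta,\alpha)+\sum_\ell\pi_\ell\log\frac{L_\ell(\boldsymbol x_\ell|\alpha)}{L_\ell(\boldsymbol x_\ell|\theta)},\qquad\Lambda_{\theta\alpha}(\beta)=\log\mathbb E_\theta e^{\beta\boldsymbol V_{\theta\alpha}}.$$

**Assumption 4 (Nondegeneracy)** *For each $\theta\ne\alpha$, either $q_{\theta\alpha}>0$ or $\boldsymbol V_{\theta\alpha}$ has no atoms.* □

The model and the network are fixed, while the forgetting law depends on $\varepsilon$. A family of laws is *admissible* if there are integers $N=N_\varepsilon$ such that, as $\varepsilon\to0$,

$$\delta+\|w\|_2\to0,\qquad\varepsilon N+\sum_{m\ge N}|w_m|\to0.\tag{5}$$

Thus the memory is long compared with one sample and short compared with the time between jumps. For ASL, (5) is exactly the pair of conditions in [3].

## III. Forgetting Laws and Markov Chains

As in [3], performance is measured by

$$p_k\triangleq\limsup_{i\to\infty}\mathbb P\Big[\arg\max_\theta\boldsymbol\mu_{k,i}(\theta)\ne\boldsymbol\theta_i^\star\Big].$$

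Write $T=\log(1/\varepsilon)$ and $\lambda_{\theta\theta'}=p_s(\theta)q_{\theta\theta'}$, where $p_s$ is the stationary distribution. A *transition* is a pair $\theta\ne\theta'$ with $\lambda_{\theta\theta'}>0$. By [6, Thm. 1], the centralized Bayes filter has error $(C_{\rm B}+o(1))\varepsilon T$, where

$$C_{\rm B}=\sum_{\theta\ne\theta'}\frac{\lambda_{\theta\theta'}}{\sum_\ell D_\ell(\theta',\theta)}.$$

Weighted sums are classical in change detection [8], where exponential weights are known to be inefficient [9]. The closest study to ours is by Pambukyan and Nersisyan [10], who consider a single observer. For two Gaussian states with symmetric switching, they bound the performance of a window shape by the Cauchy–Schwarz inequality. They show that exponential weights lose a factor $2\log2$, and that a short block followed by a long faint block attains $C_{\rm B}$, with relative excess $O(T^{-1/4})$. For more states they analyze the uniform window, and their switch costs are the nearest-mean version of the levels $\rho_{\theta\theta'}$ below.

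We use the faint block and the Cauchy–Schwarz idea as well. Our contribution is the optimum over all admissible laws for general models and networks, together with the sharp second-order term for Gaussian models.

Suppose that the state has jumped from $\theta$ to $\theta'$, and that the new data carry total weight $u$. The nominal advantage of $\theta'$ over a rival $\alpha\ne\theta'$ is

$$f_\alpha(u)=(1-u)[D(\theta,\alpha)-D(\theta,\theta')]+uD(\theta',\alpha).$$

Define the *level* of the transition by

$$\rho_{\theta\theta'}=\min\{u\in[0,1]:f_\alpha(u)\ge0\text{ for all }\alpha\ne\theta'\}.$$

Since $f_\theta(0)<0$ and every $f_\alpha(1)>0$, the level lies in $(0,1)$. The set $\mathcal A_{\theta\theta'}$ of rivals with $f_\alpha(\rho_{\theta\theta'})=0$ is nonempty, and

$$f_\alpha(u)=D(\theta',\alpha)\,\frac{u-\rho_{\theta\theta'}}{1-\rho_{\theta\theta'}},\qquad\alpha\in\mathcal A_{\theta\theta'},\ u\in\mathbb R.\tag{6}$$

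Let $\rho_1<\dots<\rho_J$ be the distinct levels, so that $J\le H(H-1)$. With $\rho_0=0$ and $G_{J+1}=0$, put

$$\Delta_j=\rho_j-\rho_{j-1},\qquad G_j=\sum_{\rho_{\theta\theta'}\ge\rho_j}\lambda_{\theta\theta'}.$$

For $\tau\in(0,\infty)^J$, define

$$\Phi_{\theta\alpha}(\tau)=\sup_{s\ge0}\Big\{sD(\theta,\alpha)-\sum_{j=1}^J\tau_j\Lambda_{\theta\alpha}\Big(\frac{s\Delta_j}{\tau_j}\Big)\Big\},\tag{7}$$

$$C^\star=\inf\Big\{\sum_{j=1}^JG_j\tau_j:\ \Phi_{\theta\alpha}(\tau)\ge1\text{ for all }\theta\ne\alpha\Big\}.\tag{8}$$

The expression in braces in (7) is jointly concave and homogeneous of degree one in $(s,\tau)$. It is positive for small $s>0$. Hence (8) is a feasible convex program.

We first describe the effect of the network. Fix an agent $k$, and set $g_\ell(0)=a_{\ell k}$ and $g_\ell(n)=(1-\delta)^n[A^{n+1}-A^n]_{\ell k}$ for $n\ge1$. Let $h_\ell$ be the convolution $w*g_\ell$. Unrolling (2) and (4) shows that the log-belief ratios converge in law, jointly with the state, to the stationary *margins*

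$$\boldsymbol M_\alpha=\sum_\ell\sum_{m\ge0}h_\ell(m)\log\frac{L_\ell(\boldsymbol x_{\ell,-m}|\boldsymbol\theta_0^\star)}{L_\ell(\boldsymbol x_{\ell,-m}|\alpha)},\qquad\alpha\ne\boldsymbol\theta_0^\star.$$

Consequently, however ties are broken,

$$\mathbb P[\min_\alpha\boldsymbol M_\alpha<0]\le p_k\le\mathbb P[\min_\alpha\boldsymbol M_\alpha\le0].$$

Let $\mathcal S_\theta$ be the event that the latest $2N$ states all equal $\theta$. For $1\le n<2N$, let $\mathcal J_{\theta\theta'}(n)$ be the event that the latest $n$ states equal $\theta'$ and the preceding $2N-n$ equal $\theta$. Finally, write

$$W(n)=\sum_{m<n}w_m,\qquad{\rm TV}(w)=\sum_{m\ge0}|w_m-w_{m-1}|,$$

$$r=\delta+\|w\|_\infty+\varepsilon N+\sum_{m\ge N}|w_m|.$$

The letters $c,C$ denote positive constants independent of $\varepsilon$.

**Lemma 1 (Effective weights)** *For an admissible family, the following hold uniformly in $n$ and in the state path.*

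1. *We have $\|h_\ell\|_p\le C\|w\|_p$ for $p=2,\infty$, and $\|h_\ell-\pi_\ell w\|_p\le C(\delta\|w\|_p+{\rm TV}(w))$ for $p=1,2$.*
2. *For $n\le\infty$, $\sum_{m<n}h_\ell(m)=\pi_\ell W(n)+O(r(1+|W(n)|))$.*
3. *Given the path, $\boldsymbol M_\alpha$ has variance $O(\|w\|_2^2)$. Its mean is $D(\theta,\alpha)+O(r)$ on $\mathcal S_\theta$, and $f_\alpha(W(n))+O(r(1+|W(n)|))$ on $\mathcal J_{\theta\theta'}(n)$.*
4. *We have $\mathbb P[\mathcal S_\theta]\to p_s(\theta)$ and $(1-Cr)\varepsilon\lambda_{\theta\theta'}\le\mathbb P[\mathcal J_{\theta\theta'}(n)]\le\varepsilon\lambda_{\theta\theta'}$. These events are disjoint, and their union misses probability $O(\varepsilon^2N^2)$.*

*Proof:* By primitivity, $[A^n]_{\ell k}\to\pi_\ell$ geometrically. Hence $|g_\ell(n)|\le Ce^{-cn}$ and $\sum_ng_\ell(n)=\pi_\ell+O(\delta)$.

Part 1 follows from Young's inequality and the fact that a shift by $n$ changes $w$ by at most $n\,{\rm TV}(w)$ in either norm. For part 2, the sum equals $\sum_mg_\ell(m)W(n-m)$, and $|W(n-m)-W(n)|\le m\|w\|_\infty$.

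Next,

$$\sum_{m\ge2N}|h_\ell(m)|\le C\sum_{m\ge N}|w_m|+CN\|w\|_\infty e^{-cN}=O(r).$$

Replacing all states of age at least $2N$ by $\theta$ therefore changes the mean by $O(r)$, and part 2 gives the stated means. The variance bound follows from independence and part 1. Part 4 follows from (3), since the remaining paths have at least two jumps in $2N$ steps. ■

**Theorem 1 (Optimal forgetting)** *Under Assumptions 1–4:*

*(a) Every admissible family satisfies $\liminf_{\varepsilon\to0}p_k/(\varepsilon T)\ge C^\star$ at every agent.*

*(b) There is an admissible family, with $w\ge0$ and at most $J+1$ nonzero exponents $c_m$, for which $p_k=(C^\star+o(1))\,\varepsilon T$ at every agent.*

*Proof of (a):* Consider a sequence $\varepsilon\to0$ along which $p_k/(\varepsilon T)\to C_0<\infty$. Fix $\eta\in(0,1)$. Set $t_0=0$, and let $t_j$ be the first $n$ with $W(n)\ge(1-\eta)\rho_j$. By (5), $t_j\le N$ eventually, and $W(t_j)\to(1-\eta)\rho_j$.

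Take a transition of level $\rho_j$, a rival $\alpha\in\mathcal A_{\theta\theta'}$, and $1\le n<t_j$. On $\mathcal J_{\theta\theta'}(n)$, Lemma 1 and (6) show that $\boldsymbol M_\alpha$ has mean at most $-c$ and vanishing variance. The conditional error probability thus tends to one, uniformly in $n$. Summing over $n$ and over transitions gives

$$p_k/\varepsilon\ge(1-o(1))\sum_jG_j(t_j-t_{j-1})-O(1).\tag{9}$$

Along a subsequence, $(t_j-t_{j-1})/T\to\tau_j^\eta\ge0$, with $\sum_jG_j\tau_j^\eta\le C_0$.

Now fix $\theta\ne\alpha$, and abbreviate $D=D(\theta,\alpha)$, $\Lambda=\Lambda_{\theta\alpha}$, and $\boldsymbol V=\boldsymbol V_{\theta\alpha}$. Put $I(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)\ge0$. Let $P$ be the law conditioned on $\mathcal S_\theta$, so that $P[\boldsymbol M_\alpha<0]=O(\varepsilon T)$.

For fixed $\beta\in\mathbb R^J$, form $\widetilde P$ by tilting each observation vector of age in $[t_{j-1},t_j)$ by $e^{\beta_j\boldsymbol V-\Lambda(\beta_j)}$. Under $\widetilde P$, the variance of $\boldsymbol M_\alpha$ given the path still vanishes. By Lemma 1, its mean tends to

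$$D-(1-\eta)\sum_j\Delta_j\Lambda'(\beta_j).$$

If this number is negative, then $\widetilde P[\boldsymbol M_\alpha<0]\to1$. The data-processing inequality gives

$$\sum_j(t_j-t_{j-1})I(\beta_j)={\rm KL}(\widetilde P\|P)\ge\widetilde P[\boldsymbol M_\alpha<0]\log\frac1{P[\boldsymbol M_\alpha<0]}-\log2,$$

and hence $\sum_j\tau_j^\eta I(\beta_j)\ge1$.

Take a limit point of $\tau^\eta$ as $\eta\to0$, and add an arbitrary $\xi>0$ to each coordinate. The resulting $\tau$ has $\sum_jG_j\tau_j\le C_0+\xi\sum_jG_j$. For every pair and every $\beta$, it satisfies

$$\sum_j\Delta_j\Lambda'(\beta_j)>D\quad\Longrightarrow\quad\sum_j\tau_jI(\beta_j)\ge1.\tag{10}$$

It remains to show that $\tau$ is feasible in (8). Let $F(s)$ be the expression in braces in (7), and put $\beta_j=s\Delta_j/\tau_j$. Then

$$F'(s)=D-\sum_j\Delta_j\Lambda'(\beta_j),\qquad F(s)-sF'(s)=\sum_j\tau_jI(\beta_j).$$

Suppose first that $\mathbb P_\theta[\boldsymbol V>D/\rho_J]>0$. Then $F'$ decreases strictly from $D$ and vanishes at some $s^*>0$. For $s>s^*$, (10) gives $F(s)-sF'(s)\ge1$. Letting $s\downarrow s^*$ yields $F(s^*)\ge1$.

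This case always applies when $q_{\theta\alpha}>0$. Indeed, $f_\theta(\rho_{\theta\alpha})\ge0$ implies $\mathbb E_\alpha\boldsymbol V=D+D(\alpha,\theta)\ge D/\rho_J$, while $\boldsymbol V$ is nonconstant and the two laws are equivalent.

In the remaining case, Assumption 4 gives $\boldsymbol V<D/\rho_J$ almost surely. Then

$$F(s)=-\sum_j\tau_j\log\mathbb E_\theta e^{\beta_j(\boldsymbol V-D/\rho_J)}\to\infty\qquad(s\to\infty).$$

Thus $\tau$ is feasible. Letting $\xi\to0$ proves $C^\star\le C_0$.

*Proof of (b):* By homogeneity, we can choose $\tau$ with cost arbitrarily close to $C^\star$ and with every $\Phi_{\theta\alpha}(\tau)>1$. Choose $\eta>0$ and numbers $s_{\theta\alpha}>0$ such that $(1+\eta)\rho_J<1$ and

$$s_{\theta\alpha}D(\theta,\alpha)-\sum_j\tau_j\Lambda_{\theta\alpha}\Big(\frac{s_{\theta\alpha}(1+\eta)\Delta_j}{\tau_j}\Big)>1.\tag{11}$$

Set $\delta=T^{-2}$, $N=\lceil T^3\rceil$, $n_0=0$, and $n_j=n_{j-1}+\lceil\tau_jT\rceil$. Define

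$$w_m\propto(1-\delta)^m\times\begin{cases}(1+\eta)\Delta_j/\lceil\tau_jT\rceil,&n_{j-1}\le m<n_j,\\ [1-(1+\eta)\rho_J]\,\delta,&m\ge n_J.\end{cases}\tag{12}$$

The normalizing factor is $1+O(1/T)$, and $c_m$ vanishes outside $\{n_0,\dots,n_J\}$. Moreover, $r$, ${\rm TV}(w)$, and $\|w\|_2^2$ are all $O(1/T)$.

Given the path, the cumulant generating function of $\mathbb E\boldsymbol M_\alpha-\boldsymbol M_\alpha$ at $sT$ is $\sum_{\ell,m}\Lambda_{\ell,m}(sTh_\ell(m))$. Here $\Lambda_{\ell,m}$ ranges over finitely many cumulant generating functions of centered variables. For bounded $s$ the arguments are bounded. On bounded sets these functions are Lipschitz and satisfy $\Lambda_{\ell,m}(y)\le Cy^2$.

On $\mathcal S_\theta$, take $s=s_{\theta\alpha}$. Replacing $h_\ell$ by $\pi_\ell w$ changes the sum by $O(1)$, by Lemma 1. The ages $m\ge n_J$ then contribute $O(T^2\delta)=O(1)$. Block $j$ contributes $T\tau_j\Lambda_{\theta\alpha}(s(1+\eta)\Delta_j/\tau_j)+o(T)$. Chernoff's bound and (11) give a conditional error probability $o(\varepsilon)$.

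On $\mathcal J_{\theta\theta'}(n)$, with level $\rho_j$ and $n\ge n_j$, we have $W(n)\in[(1+\eta/2)\rho_j,1]$. All margins therefore have mean at least $c$. The cumulant generating function above is at most $Cs^2T$ for $s\le1$, so a small fixed $s$ bounds the conditional error by $O(e^{-c'T})$, with $c'>0$. For $n<n_j$ we bound the error by one. Lemma 1 gives

$$p_k\le\varepsilon\sum_jG_j\lceil\tau_jT\rceil+o(\varepsilon)+O(\varepsilon Ne^{-c'T})+O(\varepsilon^2N^2).$$

Thus $\limsup p_k/(\varepsilon T)\le\sum_jG_j\tau_j$ for all $k$. Take a sequence of such designs whose costs tend to $C^\star$, and move along it sufficiently slowly as $\varepsilon\to0$. The resulting family is admissible and, by (a), has limit $C^\star$. ■

The law (12) is asymptotically a staircase with one step per level, followed by a faint tail. The steps deliver just enough weight to recognize each kind of jump. The tail carries the remaining weight, about $1-\rho_J$, and supports the incumbent hypothesis while adding almost no noise. Each agent needs only a buffer of $O(T)$ of its own observations and $J$ delayed factors in its self-learning step.

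We now specialize to Gaussian likelihoods with means $b_\ell(\theta)$ and identity covariances, in any dimensions. Then $\Lambda_{\theta\alpha}(\beta)=\sigma_{\theta\alpha}^2\beta^2/2$, where $\sigma_{\theta\alpha}^2=2\sum_\ell\pi_\ell^2D_\ell(\theta,\alpha)$. Put

$$R=\min_{\theta\ne\alpha}\frac{D(\theta,\alpha)^2}{2\sigma_{\theta\alpha}^2},\qquad S=\sum_j\Delta_j\sqrt{G_j}.$$

For each transition, with one observation vector drawn under $\theta'$, let

$$\boldsymbol\zeta_{\theta\theta'}=(1-\rho_{\theta\theta'})\max_{\alpha\in\mathcal A_{\theta\theta'}}\frac{\boldsymbol V_{\theta'\alpha}}{D(\theta',\alpha)}.$$

Define $\Gamma_j(x)=G_{j+1}+\sum_{\rho_{\theta\theta'}=\rho_j}\lambda_{\theta\theta'}\mathbb P[\boldsymbol\zeta_{\theta\theta'}>x]$ and

$$\kappa=\sum_{j=1}^J\int_0^\infty\Big(\sqrt{\Gamma_j(x)}+\sqrt{\Gamma_j(-x)}-\sqrt{G_j}-\sqrt{G_{j+1}}\Big)dx.$$

An admissible family is *regular* if $r+{\rm TV}(w)=o(T^{-1/2})$. Examples are (12) for fixed $\tau$, and ASL with $\delta$ of order $1/T$.

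**Theorem 2 (Square-root law and second-order term)** *For Gaussian likelihoods under Assumptions 1–3, the solution of (8) is*

$$C^\star=\frac{S^2}{R},\qquad\frac{\Delta_j}{\tau_j}=\frac RS\sqrt{G_j}.\tag{13}$$

*Moreover, $0<\kappa<\infty$, and every regular family satisfies*

$$p_k\ge\varepsilon\Big(C^\star T+2\kappa\sqrt{C^\star T}+o(\sqrt T)\Big)\tag{14}$$

*at every agent. Some regular family with nonincreasing $w$ attains equality at every agent.*

*Proof:* The constraints in (8) reduce to $\sum_j\Delta_j^2/\tau_j\le R$, so (13) follows from the Cauchy–Schwarz inequality.

Gaussian tails make $\kappa$ finite. Each $\boldsymbol\zeta_{\theta\theta'}$ dominates a centered Gaussian variable, so $\Gamma_j(x)+\Gamma_j(-x)\ge G_j+G_{j+1}$. Both terms lie in $[G_{j+1},G_j]$, and $\Gamma_j(x)$ is interior for large $x$. Strict concavity of the square root gives $\kappa>0$.

We use two facts. First, given a path with current state $\theta'$, we have $\boldsymbol M_\alpha=\mathbb E\boldsymbol M_\alpha-\boldsymbol Z_\alpha$, where

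$$\boldsymbol Z_\alpha=\sum_\ell\|h_\ell\|_2\,\langle b_\ell(\alpha)-b_\ell(\theta'),\boldsymbol z_\ell\rangle\tag{15}$$

and the $\boldsymbol z_\ell$ are independent standard Gaussian vectors. Replacing $\|h_\ell\|_2$ by $\pi_\ell$ gives the joint law of the $\boldsymbol V_{\theta'\alpha}$.

Second, suppose that $\nu\to0$ and that $\widehat{\boldsymbol\zeta}_{\theta\theta'}\to\boldsymbol\zeta_{\theta\theta'}$ in law, with uniformly sub-Gaussian tails. Set

$$\widehat G(u)=\sum_{\theta\ne\theta'}\lambda_{\theta\theta'}\mathbb P[\rho_{\theta\theta'}+\nu\widehat{\boldsymbol\zeta}_{\theta\theta'}>u].$$

Then, for fixed $\bar u\in(\rho_J,1]$,

$$\int_0^{\bar u}\sqrt{\widehat G(u)}\,du=S+\kappa\nu+o(\nu).\tag{16}$$

To see this, split the interval midway between consecutive levels. On the piece containing $\rho_j$, the other levels contribute $G_{j+1}+O(e^{-c/\nu^2})$ to $\widehat G$. Subtract from the integrand the step function equal to $\sqrt{G_j}$ left of $\rho_j$ and $\sqrt{G_{j+1}}$ right of it. These step functions integrate to $S$ in total. Now substitute $u=\rho_j+\nu x$ and apply dominated convergence, using $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$.

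*Lower bound.* It suffices to consider sequences with $p_k=O(\varepsilon T)$. Let $(\theta,\alpha)$ attain $R$, and define $\nu>0$ by

$$\sigma_{\theta\alpha}^2\nu^2=2\sum_\ell D_\ell(\theta,\alpha)\|h_\ell\|_2^2.$$

Thus $\nu$ is a weighted quadratic mean of the numbers $\|h_\ell\|_2/\pi_\ell$. On $\mathcal S_\theta$, the error probability is at least $Q((D(\theta,\alpha)+Cr)/(\sigma_{\theta\alpha}\nu))$, where $Q$ is the standard Gaussian tail. This must be $O(\varepsilon T)$, so

$$(1+O(r))\,R/\nu^2\ge T-O(\log T).\tag{17}$$

By regularity, $1/\nu\ge\sqrt{T/R}-o(1)$.

On the other hand, (9) gives $t_1=O(T)$, so $\|w\|_2^2\ge W(t_1)^2/t_1\ge c/T$. Lemma 1 and regularity now imply

$$\|h_\ell\|_2\sim\pi_\ell\|w\|_2\sim\pi_\ell\nu,\qquad\nu\asymp T^{-1/2},\qquad r=o(\nu).$$

Let $U(n)=\max_{0\le m\le n}W(m)$ and $\bar u=(1+\rho_J)/2$. If $U(n)<\bar u$ and $\alpha\in\mathcal A_{\theta\theta'}$, the mean of $\boldsymbol M_\alpha$ on $\mathcal J_{\theta\theta'}(n)$ is at most $f_\alpha(U(n))+Cr$. This follows from Lemma 1 because $f_\alpha$ has positive slope. By (6), the conditional error is at least $\mathbb P[\rho_{\theta\theta'}+\nu\widehat{\boldsymbol\zeta}_{\theta\theta'}>U(n)]$, where

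$$\widehat{\boldsymbol\zeta}_{\theta\theta'}=(1-\rho_{\theta\theta'})\max_{\alpha\in\mathcal A_{\theta\theta'}}\frac{\boldsymbol Z_\alpha-Cr}{\nu D(\theta',\alpha)}.$$

By (15), these variables meet the conditions for (16).

Put $\phi_n=\sqrt{\widehat G(U(n))}$ if $U(n)<\bar u$, and $\phi_n=0$ otherwise. This sequence is bounded and nonincreasing, and it vanishes for $n\ge N$. Lemma 1 gives

$$p_k/\varepsilon\ge(1-Cr)\|\phi\|_2^2-O(1).\tag{18}$$

If $\phi_n\ne\phi_{n+1}$, then $W(n+1)=U(n+1)\in[0,2]$. Summing by parts twice and using part 2 of Lemma 1, we obtain

$$\begin{aligned}\frac{\langle h_\ell,\phi\rangle}{\pi_\ell}&=\sum_nU(n+1)(\phi_n-\phi_{n+1})+O(r)\\&=\sum_n[U(n+1)-U(n)]\phi_n+O(r)\ \ge\int_0^{\bar u}\sqrt{\widehat G(u)}\,du-O(r).\end{aligned}$$

Apply Cauchy–Schwarz for each $\ell$, take the weighted quadratic mean, and use (16). This gives $\nu\|\phi\|_2\ge S+\kappa\nu+o(\nu)$. Hence $\|\phi\|_2\ge\sqrt{C^\star T}+\kappa-o(1)$, and (18) yields (14).

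*Attainment.* Now take $\nu=\sqrt{R/T}$ and $\widehat{\boldsymbol\zeta}_{\theta\theta'}=\boldsymbol\zeta_{\theta\theta'}+T^{-1/4}$. Put $\varphi=\sqrt{\widehat G}+1/T$ and $\widehat S=\int_0^1\varphi$. By (16), $\widehat S=S+\kappa\nu+o(\nu)$. Set $\delta=T^{-2}$ and define recursively

$$w_n=\min\big\{\nu^2\varphi(W(n))/\widehat S,\ 1-W(n)\big\}.\tag{19}$$

These weights are nonincreasing and sum to one after $N=O(T^2)$ steps. Also $r+{\rm TV}(w)=O(1/T)$, so the family is regular.

The sum $\sum_nw_n\varphi(W(n))$ is a Riemann sum of a bounded monotone function, with mesh $O(1/T)$. Hence $\|w\|_2^2=\nu^2+O(T^{-2})$. By Lemma 1,

$$\big|\|h_\ell\|_2^2-\pi_\ell^2\|w\|_2^2\big|\le\|h_\ell-\pi_\ell w\|_1\|h_\ell+\pi_\ell w\|_\infty=O(T^{-2}).$$

The conditional error on each $\mathcal S_\theta$ is therefore at most $e^{-T+O(1)}=O(\varepsilon)$.

On $\mathcal J_{\theta\theta'}(n)$, all $\|\boldsymbol z_\ell\|\le\sqrt T$ except with probability $O(e^{-cT})$. In that case (15) gives

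$$\boldsymbol M_\alpha=f_\alpha(W(n))-\nu\boldsymbol V_{\theta'\alpha}+O(1/T).$$

Since $\nu T^{-1/4}\gg1/T$, an error caused by a rival in $\mathcal A_{\theta\theta'}$ implies $\rho_{\theta\theta'}+\nu\widehat{\boldsymbol\zeta}_{\theta\theta'}>W(n)$.

For some fixed $\eta>0$, the other rivals satisfy $f_\alpha\ge c$ on $[\rho_{\theta\theta'}-\eta,1]$, so they contribute $O(e^{-cT})$ there. If $W(n)$ lies below that interval, the event $\rho_{\theta\theta'}+\nu\widehat{\boldsymbol\zeta}_{\theta\theta'}>W(n)$ already has probability $1-O(e^{-cT})$. Thus

$$p_k/\varepsilon\le\sum_{n<2N}\widehat G(W(n))+O(1)\le\frac{\widehat S^2}{\nu^4}\|w\|_2^2+O(1)=\frac{\widehat S^2}{\nu^2}+O(1).$$

The second inequality uses (19) before the last nonzero weight, and $\widehat G(1)=O(e^{-cT})$ after it. Expanding $\widehat S^2/\nu^2$ gives equality in (14). ■

Formulas (13) and (19) express the same rule: the weight of an observation of age $n$ should be proportional to the square root of the probability of still being wrong $n$ steps after a jump.

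## IV. Illustrative Examples

All examples are analytic. They use Gaussian hypotheses on a line, with $\Theta=\{1,\dots,H\}$ and $b_\ell(\theta)=\theta b_\ell$. We take $A$ doubly stochastic and normalize $G_1=1$. With $D_0=\sum_\ell D_\ell(1,2)$, we have $R=D_0/4$. A jump of size $j$ has level $\rho_j=1-1/(2j)$. When all sizes occur, $G_j$ is the fraction of jumps of size at least $j$, and

$$\Delta_1=\frac12,\qquad\Delta_j=\frac1{2j(j-1)}\quad(j\ge2).$$

*Two hypotheses.* Here $C^\star=C_{\rm B}=1/D_0$, in agreement with [10]. By Theorem 2, the optimal regular family has

$$p_k=\frac{\varepsilon T}{D_0}\Big(1+\frac{\kappa_0+o(1)}{\sqrt T}\Big),\qquad\kappa_0=\sqrt2\int_0^\infty\Big(\sqrt{Q(x)}+\sqrt{Q(-x)}-1\Big)dx\approx0.996.$$

This improves the relative excess $O(T^{-1/4})$ of [10, Prop. 3.5] to the optimal order and constant, at every agent of the network.

*Comparison with ASL.* For admissible exponential weights, Lemma 1 gives $\nu^2\sim\delta/2$. Inequality (17) does not use regularity, and it forces $\delta\le(2R+o(1))/T$ whenever $p_k=O(\varepsilon T)$. Inserting the resulting times $t_j$ into (9) and letting $\eta\to0$ shows that the constant of ASL is at least

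$$\frac1{2R}\sum_{\theta\ne\theta'}\lambda_{\theta\theta'}\log\frac1{1-\rho_{\theta\theta'}}.\tag{20}$$

Suppose that all transitions are equally likely, as in the simulations of [3]. For $H=3$, the optimal staircase has two steps, with weights $1/2$ and $1/4$ and heights in the ratio $\sqrt3:1$. Table I compares the constants.

**TABLE I:** Error constants for $H=3$, in units of $1/D_0$.

| Bayes filter | Optimal forgetting | ASL, any admissible tuning |
|---|---|---|
| $3/4$ | $(1+1/\sqrt{12})^2\approx1.66$ | at least $\frac83\log2\approx1.85$ |

As $H$ grows, (20) equals $(\log H+O(1))/(2R)$, whereas $C^\star\le1/R$. Exponential forgetting therefore loses an unbounded factor, at least $\frac12\log H-O(1)$.

*Three shapes of forgetting.* Let $G_j=j^{-\gamma}$ for $j<H$, with $\gamma>0$. This is realized by $q_{\theta\theta'}=H(G_j-G_{j+1})/(2(H-j))$ for $|\theta-\theta'|=j$. By (13), step $j$ has height of order $j^{-\gamma/2}/T$ and ends at age $y_jT$, where

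$$y_j=\frac SR\sum_{n\le j}\Delta_nn^{\gamma/2}\asymp\sum_{n\le j}n^{\gamma/2-2}.$$

The implied constants do not depend on $H$, since $1/2\le S\le1$. Three regimes follow.

- If $\gamma>2$, the height is of order $y_j^{-\gamma/(\gamma-2)}/T$. The optimal staircase follows a power law.
- If $\gamma=2$, then $y_j=\frac S{2R}(\log j+O(1))$ and the height is of order $e^{-2Ry_j/S}/T$. The optimal staircase follows an exponential.
- If $\gamma<2$, the $y_j$ are bounded uniformly in $H$. All the weight except $1/(2(H-1))$ lies in a window of length $O(T)$.

Within this family, the exponential shape used by ASL appears only at $\gamma=2$, the boundary between finite and infinite variance of the jump size as $H\to\infty$.

## V. Concluding Remarks

Once the drift is modeled as a Markov chain, it determines the best shape of the agents' memory as well as its length. The geometry of the hypotheses fixes the weight of each step of a staircase, and a convex program involving the transition rates fixes the step lengths. The optimum found here is over admissible laws shared by all agents, with decisions made by maximizing the belief. We have not determined the optimum for agent-dependent laws, or the second-order term for non-Gaussian likelihoods.
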